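# Sharp Batch-Size Limits of the Multi-View State Space Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuse2Control (F2C; Hwang et al., 2023) learns a latent state for multi-view reinforcement learning. Its sufficiency theorem concerns maximizers of a Total Correlation, whereas training maximizes a lower bound that combines per-view information bottlenecks with a contrastive term of batch size $K$. We determine what this substitution costs in finite environments with complete views, at the population level and with unrestricted, time-dependent networks. Over environments with at most $n$ hidden states and any horizon of at least three, the worst-case prediction loss of a near-optimal encoder is

$$\Theta\Big(\log\frac{1}{1-K^{-2/(n+1)}}\Big)$$

nats per step, with absolute constants. For observable rewards and fixed $n$, horizon and exploration rate, approximating $Q^*$ within $\delta$ takes a worst-case batch size of $\Theta(\delta^{-(n+1)})$. With $V\ge2$ views, an optimal encoder remembers at most $\frac{V}{V-1}\log K$ nats on average, and one irrelevant view can reduce this to nearly zero. Finally, on a four-step task with $V$ binary views, beating a random guess by a constant margin with an optimal encoder takes $K=2^{\Theta(V)}$.

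## 1. Introduction

An agent with many sensors must combine what they report now with what they reported earlier. F2C (Hwang et al., 2023) does both with one objective. It treats the previous latent state and action as an extra view, and asks the new latent state to explain the Total Correlation (TC) among all views. The authors argue that a maximizer of this objective is sufficient for control.

However, F2C is trained on a lower bound of TC. The bound contains one Conditional Variational Information Bottleneck (CVIB) per view, which prepares the model for missing views at a cost linear in their number. The CVIBs charge for everything the latent state remembers. In the exact objective, a mutual information term refunds this charge. In the bound, that term is replaced by InfoNCE, and the refund is incomplete. The guarantee for TC therefore need not survive, even with infinite data and perfect optimization.

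In this paper, we determine how much of it survives. We work with finite environments, complete views and unrestricted, time-dependent networks, so that every loss is due to the objective. We prove matching upper and lower bounds on the worst-case prediction loss of near-optimal encoders, for all batch sizes $K\ge2$ and all numbers of hidden states $n\ge2$ (Theorem 1). The hidden state carries at most $\log n$ nats, so the usual rule that $\log K$ should exceed the relevant information suggests $K\approx n$. In fact, even a bounded loss requires $K=e^{\Omega(n)}$ in the worst case. We then bound the memory of optimal encoders (Theorem 2) and give a task on which this bound makes control fail (Theorem 3). The last two obstructions persist when InfoNCE is replaced by any other capped lower bound on mutual information.

## 2. Related Work

**Sufficiency for control** Rakelly et al. (2021) classified mutual information objectives by whether their maximizers are sufficient for control. Hwang et al. (2023) extended this analysis to a sequential version of the TC objective of Hwang et al. (2021). Both analyses concern exact information quantities. We study the trained bound, and our proofs use neither sufficiency theorem. To pass from prediction to $Q^*$, we use the approximate information state argument of Subramanian et al. (2022).

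**Limits of contrastive bounds** InfoNCE (Oord et al., 2018) cannot exceed $\log K$ (Poole et al., 2019). McAllester & Stratos (2020) proved a logarithmic cap for all distribution-free, high-confidence lower bounds. Ryu et al. (2025) identified the divergence that InfoNCE targets at finite $K$; Lemma 1(a) is a form of that fact. Lemma 1(b) is a standard soft-covering estimate (Wyner, 1975; Hayashi, 2006). These results concern the value of a bound. They do not show that its maximizers lose information, and InfoNCE alone never strictly prefers a coarser representation when the critic is unrestricted. Suppression of useful features by easy or static ones has been observed by Chen et al. (2021) and Gulati & Nemenman (2026). Section 5.2 proves such an effect at the population optimum.

**Finite-memory filtering** Quantizing posteriors over $n$ values to $N$ cells loses order $N^{-2/(n-1)}$ nats in the worst case, for fixed $n$ (Kartowsky & Tal, 2019). Repeated approximation of a filter was analyzed by Boyen & Koller (1998). Recent lower bounds for a prescribed number of memory states include Feng & Meng (2026), who also use small-ball estimates, and Kutay et al. (2026). Our exponent balances the quantization rate against a penalty of order $N/K$. The F2C objective imposes no bound on the number of latent states, so the main task is to show that no stochastic or continuous encoder achieves a better balance.

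## 3. Background

**MV-POMDP** We consider a Multi-View POMDP with finite state, action and observation sets, run for $t=1,\dots,T$. The $V$ views $O_t=(O_t^1,\dots,O_t^V)$ are conditionally independent given the state $S_t$, with joint emission law $\Omega$. The history is $\mathcal H_t=(O_1,A_1,\dots,O_t)$, and data are collected by a policy $\pi_D(a\mid\mathcal H_t)$. Logarithms are natural.

**Encoders** An encoder draws a latent state $Z_t\sim p_t(\cdot\mid X_t,O_t)$ with fresh randomness, where $X_t=(Z_{t-1},A_{t-1})$ and $X_1$ is constant. The latent spaces are arbitrary standard Borel spaces. The *raw encoder* is $Z_t=O_t$.

**The F2C objective** The TC of a collection of variables is the KL divergence of their joint law from the product of their marginals. Counting $X_t$ as one variable and $O_t$ as $V$ variables, F2C starts from

$$TC_t=TC(X_t,O_t)-TC(X_t,O_t\mid Z_t)=I(X_t;Z_t)+\sum_v I(O_t^v;Z_t)-I(X_t,O_t;Z_t).$$

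Let $w=V/(V+1)$. The trained bound, Eq. (10) of Hwang et al. (2023), is

$$
\begin{aligned}
&w\,I_{\rm NCE}+w\sum_v\Big(H(O_t^v)+\mathbb E\log q^v(O_t^v\mid Z_t)\Big)\\
&\quad-(1-w)\Big(\mathbb E\,D_{KL}[p_t\,\|\,r^0(\cdot\mid X_t)]+\sum_v\mathbb E\,D_{KL}[p_t\,\|\,r^v(\cdot\mid O_t^v)]\Big).
\end{aligned}\tag{1}
$$

Here, for a critic $g$ and $K\ge 2$ independent copies $(X^{(j)},Z^{(j)})$ of $(X_t,Z_t)$,

$$I_{\rm NCE}=\mathbb E\log\frac{e^{g(X^{(1)},Z^{(1)})}}{\frac1K\sum_j e^{g(X^{(j)},Z^{(1)})}}.$$

Write $I_K(X_t;Z_t)=\sup_g I_{\rm NCE}$. Let $\mathcal L_t$ be the supremum of (1) over $g,q^v,r^0,r^v$, taken separately for each $t$, and let $\mathcal L=\frac1T\sum_t\mathcal L_t$. An encoder is *$\sigma$-optimal* if its $\mathcal L$ is within $\sigma$ of the supremum over encoders. We disregard encoders with $I(X_t,O_t;Z_t)=\infty$ for some $t$, since they have $\mathcal L=-\infty$.

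## 4. Main Results

We first rewrite the bound as a prediction loss plus a penalty (Section 4.1). We then find the worst-case loss that the penalty causes (Section 4.2) and translate it to $Q^*$ (Section 4.3). Lastly, we bound the memory of optimal encoders in every environment (Section 4.4).

### 4.1. What the Bound Optimizes

Define three nonnegative quantities:

$$\rho_t=I(\mathcal H_{t-1};O_t\mid X_t),\qquad \kappa_t=TC(X_t,O_t\mid Z_t),\qquad \Delta_t=I(X_t;Z_t)-I_K(X_t;Z_t).$$

The *prediction loss* $\rho_t$, with $\rho_1=0$, is the excess log-loss from predicting $O_t$ with the latent state in place of the history. Write $\bar\rho=\frac1T\sum_t\rho_t$.

**Proposition 1.** Let $TC^*$ be the maximum of $\frac1T\sum_tTC_t$ over encoders. An encoder attains it exactly when all $\rho_t$ and $\kappa_t$ vanish. Every encoder satisfies

$$D:=TC^*-\mathcal L=\frac1T\sum_t(\rho_t+\kappa_t+w\Delta_t).\tag{2}$$

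*Proof.* See Section A.2 in the supplementary material. □

### 4.2. The Sharp Rate

For integers $n,K\ge2$, put

$$\varepsilon=K^{-2/(n+1)},\qquad \Phi=\log\frac1{1-\varepsilon}.$$

**Theorem 1.** There are absolute constants $c,C>0$ such that the following hold for all $n,K\ge2$, $V\ge1$ and $T\ge3$.

1. In every MV-POMDP with at most $n$ states, under every $\pi_D$, every $\varepsilon$-optimal encoder has $\bar\rho\le D\le C\Phi$.
2. There is an MV-POMDP, depending on $n$ and $K$, with at most $n$ states and two actions, in which every $\varepsilon$-optimal encoder has $\bar\rho\ge c\Phi$ under the uniform $\pi_D$. Its state chain is stationary, irreducible and aperiodic.

*Proof.* See Sections A.3 and A.4. □

The rate has two regimes. It is of order $\log(n/\log K)$ when $\log K\ll n$, and of order $K^{-2/(n+1)}$ when $K\ge2^n$. Part 2 also gives $\inf D\ge c\Phi$, so on that instance no architecture makes the bound tight.

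### 4.3. Approximate $Q^*$-Sufficiency

The objective sees only observations and actions, so we consider *observable rewards*. These are functions $R_t(A_t,O_{t+1})\ge0$, for $t<T$, with $\sum_t\max R_t\le1$. Let $Q_t^*(\mathcal H_t,a)$ be the optimal action value over history-dependent policies. The $Q^*$-error of an encoder is

$$\mathrm{err}=\sup_R\ \max_{t<T}\ \inf_f\ \mathbb E\max_a\big|Q_t^*(\mathcal H_t,a)-f(Z_t,a)\big|,$$

where the expectation is under the data distribution.

**Corollary 1.** Let $n\ge2$, $K\ge2^n$ and $T\ge3$. There are absolute constants $c',C'>0$ such that the following hold. If the MV-POMDP has at most $n$ states and $\pi_D$ always gives each action probability at least $\alpha$, every $\varepsilon$-optimal encoder satisfies

$$\mathrm{err}\le C'\,T\alpha^{-T}K^{-1/(n+1)}.$$

On the instance of Theorem 1, where $\alpha=\frac12$, every $\varepsilon$-optimal encoder satisfies

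$$\mathrm{err}\ge \frac{c'}{n}K^{-1/(n+1)}.$$

*Proof.* See Section A.5. □

For fixed $n$, $T$ and $\alpha\le\frac12$, the batch size that guarantees error $\delta$ is therefore $\Theta(\delta^{-(n+1)})$ as $\delta\to0$.

### 4.4. A Ceiling on Memory

Call a functional $\hat I$ of the joint law of $(X,Z)$ a *$\Gamma$-capped bound* if $0\le\hat I\le\min\{I(X;Z),\Gamma\}$. InfoNCE is the case $\hat I=I_K$, with $\Gamma=\log K$. Bounded minibatch statistics that underestimate mutual information in expectation for every law also have a logarithmic cap (Section B.2). Let $\hat{\mathcal L}$ be the objective with $\hat I$ in place of $I_K$.

The *memory* of an encoder is $M_t=I(X_t;Z_t\mid O_t)$. By data processing, it is at least $I(\mathcal H_t;Z_t\mid O_t)$, the information about the past that $Z_t$ holds beyond the current views.

**Theorem 2.** Take any MV-POMDP with $V\ge2$, any $\pi_D$, and any $\Gamma$-capped bound. Let $\hat I_t^0=\hat I((O_{t-1},A_{t-1});O_t)$. Every encoder whose $\hat{\mathcal L}$ is at least that of the raw encoder minus $\sigma$ satisfies

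$$\frac1T\sum_{t=1}^TM_t\le\frac{V}{V-1}\cdot\frac1T\sum_{t=2}^T\big(\Gamma-\hat I_t^0\big)+3\sigma.$$

*Proof.* See Section B.1. □

The hypothesis covers every $\sigma$-optimal encoder. Only the part of the cap left unused by consecutive raw observations is available for memory.

## 5. Examples

### 5.1. Delayed Lookup

This example adapts the index problem of one-way communication (Kremer et al., 1999).

**Multi-view observations** The state consists of the step $t\in\{1,2,3,4\}$ and a pair $(i,y)$, drawn once and uniformly from $[V]\times\{0,1\}$. There are $8V$ states and $V\ge2$ binary views.

1. At step 1, view $i$ shows $y$ and the other views show independent fair bits.
2. At step 2, all views show $0$.
3. At step 3, view $i$ shows $1$ and the others show $0$.
4. At step 4, all views show $y$.

**Task setup** Actions are binary and do not affect the state, and $\pi_D$ is uniform. The return is $1$ if $A_3=y$ and $0$ otherwise. At each step, the past carries at most one bit about future observations. A policy that sees the history earns $1$. As in F2C, a *latent policy* acts on the current state $Z_t$ of the frozen encoder. It may be randomized and time-dependent.

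**Theorem 3.** In delayed lookup, take any $\Gamma$-capped bound and any encoder whose $\hat{\mathcal L}$ is at least that of the raw encoder minus $\frac14$. Every latent policy has expected return at most

$$\frac12+\sqrt{\frac{2(\Gamma+4)}{V}}.$$

Conversely, with InfoNCE, every $\sigma$-optimal encoder admits a latent policy with expected return at least $1-3\cdot2^V/K-4\sigma$.

*Proof.* See Section C. □

Thus the objective has $O(V)$ terms, but the batch size it needs on this task is $2^{\Theta(V)}$.

### 5.2. An Irrelevant View

Append to any MV-POMDP a view showing a label that is drawn uniformly from $N$ values once per episode and has no effect on the task. A static background is an example.

Matching labels identifies the positive sample in a batch, up to collisions. The expected number of collisions is $(K-1)/N$, so Lemma 1(a) gives $\hat I_t^0\ge\log K-K/N$ for InfoNCE. By Theorem 2, every $\sigma$-optimal encoder then has average memory at most $2K/N+3\sigma$, however much the task requires.

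### 5.3. Delayed Recall

The ceiling of Theorem 2 is asymptotically attained up to the factor $V/(V-1)$. Let $T=\lceil\log K\rceil$, with $K$ large, and draw $y$ uniformly from $N=\lfloor K/T\rfloor$ values. One view shows $y$ at steps $1$ and $T$. All other readings are blank, and there is one action.

The encoder $Z_t=y$ has $\rho_t=\kappa_t=0$, and $\Delta_t\le N/K\le1/T$ by Lemma 1(b). By (2), every $(1/T)$-optimal encoder has $H(y\mid Z_{T-1})=\rho_T\le2$. Data processing gives $M_t\ge\log N-2$ for $2\le t<T$. Its average memory is therefore at least $(1-o(1))\log K$.

## 6. Conclusion

We determined, up to absolute constants, the worst-case prediction loss caused by training the F2C bound with batch size $K$ and unrestricted networks. The loss arises because the CVIBs charge for memory in full while the contrastive term refunds it only in part. A different capped estimator leaves the memory ceiling and the lookup failure in place. The likelihood bound in Eq. (7) of Hwang et al. (2023) has no such penalty, since with unrestricted networks it equals $TC_t$.

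# Supplementary Material

## A. Analysis of the Sharp Rate

We use Pinsker's inequality and the Donsker–Varadhan (DV) inequality, $D_{KL}[P\|Q]\ge\mathbb E_PF-\log\mathbb E_Qe^F$.

For $x>0$ we have $1/x\le1/(1-e^{-x})\le1+1/x$. Taking $x=2\log K/(n+1)$, and using $\varepsilon\le-\log(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, we obtain

$$\frac{n}{2\log K}\le e^\Phi\le1+\frac n{\log K},\qquad \varepsilon\le\Phi\le\varepsilon e^\Phi.\tag{3}$$

### A.1. Background Lemmas

**Lemma 1.** Suppose $I(X;Z)<\infty$, and let $\Delta=I(X;Z)-I_K(X;Z)$. Draw independent copies $\mathbf X=(X^{(1)},\dots,X^{(K)})$ of $X$ and an independent uniform index $J$. Draw $Z'$ from $p(\cdot\mid X^{(J)})$.

(a) $I_K(X;Z)=\log K-H(J\mid\mathbf X,Z')$ and $\Delta=I(\mathbf X;Z')$.

(b) If $X$ and $Z$ take finitely many values, then $\Delta\le\log\big(1+\frac1K\sum_z\max_xp(z\mid x)\big)$.

(c) Let $\varphi(x,z)\in[0,1]$ satisfy $\mathbb E\varphi(X,z)\le\beta$ for every fixed $z$. Then, for all $\lambda\ge0$,

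$$\Delta\ge\lambda\big(\mathbb E\varphi(X,Z)-\beta\big)-K\beta(e^\lambda-1-\lambda).$$

*Proof of Lemma 1.* Let $\ell(x,z)$ be the density of the joint law with respect to the product of its marginals.

(a) By symmetry, $I_{\rm NCE}$ is $\log K$ minus the log-loss of the softmax predictor of $J$. This loss is at least $H(J\mid\mathbf X,Z')$. The posterior of $J$ is proportional to $\ell(X^{(j)},Z')$, so $g=\log\ell$ gives equality (as a limit, if $\ell$ has zeros). Hence $I_K=I(J;Z'\mid\mathbf X)$. The second claim follows from

$$I(X;Z)=I(J,\mathbf X;Z')=I(\mathbf X;Z')+I(J;Z'\mid\mathbf X).$$

(b) By (a) and Jensen's inequality,

$$\Delta=\mathbb E\log\frac1K\sum_j\ell(X^{(j)},Z')\le\log\frac{K-1+\mathbb E\ell(X,Z)}K.$$

Moreover, $\mathbb E\ell(X,Z)=\sum_z\mathbb E[p(z\mid X)^2]/p(z)\le\sum_z\max_xp(z\mid x)$.

(c) Put $m(z)=\mathbb E\varphi(X,z)$ and $F=\lambda\sum_j\big(\varphi(X^{(j)},Z')-m(Z')\big)$. The terms with $j\ne J$ have mean zero, so $\mathbb EF\ge\lambda(\mathbb E\varphi(X,Z)-\beta)$. For fixed $z$, the inequality $e^{\lambda\varphi}\le1+\varphi(e^\lambda-1)$ gives

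$$\mathbb Ee^{\lambda(\varphi(X,z)-m(z))}\le e^{\beta(e^\lambda-1-\lambda)}.$$

So $\log\mathbb Ee^F\le K\beta(e^\lambda-1-\lambda)$ when $\mathbf X$ and $Z'$ are independent. Apply DV to $I(\mathbf X;Z')$. □

**Lemma 2.** For $n\ge2$ and $0<\delta\le1$, there is a set $\mathcal C$ of distributions on $[n]$ with $n|\mathcal C|\le(70/\delta)^{n-1}$ such that every distribution $p$ has $D_{KL}[p\|c]\le4\delta^2$ for some $c\in\mathcal C$.

*Proof of Lemma 2.* Tile the nonnegative orthant by half-open cubes of side $h=\delta/\sqrt n$. Let $(\sqrt{u_i})_i$ be the upper corner of the cube containing $(\sqrt{p_i})_i$, and set $c=u/\sum_iu_i$. Then $0\le u_i-p_i\le2h\sqrt{u_i}$. Using $\log x\le x-1$,

$$D_{KL}[p\|c]=\sum_ip_i\log\frac{p_i}{u_i}+\log\sum_iu_i\le\sum_i\frac{(u_i-p_i)^2}{u_i}\le4\delta^2.$$

Every cube used lies in the shell $1-\delta\le\|x\|_2\le1+\delta$. Let $\omega_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball. The part of the shell in the orthant has volume

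$$2^{-n}\omega_n\big((1+\delta)^n-(1-\delta)^n\big)\le n\delta\omega_n.$$

Dividing by $h^n$ gives $n|\mathcal C|\le n^2(2\pi e)^{n/2}\delta^{1-n}\le(8\pi e/\delta)^{n-1}$, and $8\pi e<70$. □

**Lemma 3.** Suppose every distribution $p$ on the $n$ states has $D_{KL}[p\|c]\le\eta$ for some $c$ in a finite set $\mathcal C$. Then some encoder has $D\le\eta+\log(1+n|\mathcal C|/K)$.

*Proof of Lemma 3.* Define recursively $Y_1=O_1$ and $Y_t=(C_{t-1},A_{t-1},O_t)$, where $C_t\in\mathcal C$ approximates the law of $S_t$ given $Y_t$ within $\eta$. Take $Z_t=(O_t,C_t)$. Since $Z_t$ determines all views, $\kappa_t=0$.

We have $p(o,c\mid x)\le p(o\mid x)\le\sum_s\Omega(o\mid s)$. Lemma 1(b) therefore gives $\Delta_t\le\log(1+n|\mathcal C|/K)$.

It remains to bound $\bar\rho$. Put $\Psi_t=I(\mathcal H_t;S_t\mid C_t)$. The variable $C_t$ is a function of $Y_t$, which is a function of $\mathcal H_t$. Also,

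$$I(Y_t;S_t\mid C_t)\le\mathbb E[-\log C_t(S_t)]-H(S_t\mid Y_t)\le\eta.$$

Hence $\Psi_1\le\eta$, and $\Psi_t\le\eta+I(\mathcal H_{t-1};S_t\mid Y_t)$ for $t\ge2$. Since $O_{t-1}$ is a function of $\mathcal H_{t-1}$, we have $\rho_t\le I(\mathcal H_{t-1};O_t\mid C_{t-1},A_{t-1})$. Adding these bounds,

$$
\begin{aligned}
\rho_t+\Psi_t-\eta&\le I(\mathcal H_{t-1};S_t,O_t\mid C_{t-1},A_{t-1})\\
&\le I(\mathcal H_{t-1};S_{t-1}\mid C_{t-1},A_{t-1})\\
&\le I(\mathcal H_{t-1},A_{t-1};S_{t-1}\mid C_{t-1})=\Psi_{t-1}.
\end{aligned}
$$

The second line is data processing. The last equality holds because $A_{t-1}$ is independent of $S_{t-1}$ given $\mathcal H_{t-1}$. Summing over $t$ gives $\bar\rho\le\eta$. □

### A.2. Decomposition of the Bound

*Proof of Proposition 1.* The optimal $q^v$, $r^0$ and $r^v$ are the true conditional laws. Drop the time index and write $I_{\rm all}=I(X,O;Z)$. The reconstruction terms become $I(O^v;Z)$. The KL terms become $I_{\rm all}-I(X;Z)$ and $I_{\rm all}-I(O^v;Z)$. Since $(1-w)(V+1)=1$,

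$$\mathcal L_t=wI_K(X;Z)+(1-w)I(X;Z)+\sum_vI(O^v;Z)-I_{\rm all}=TC_t-w\Delta_t.\tag{4}$$

Next, $TC_t=TC(O_t)+I(X_t;O_t)-\kappa_t$. Given $(\mathcal H_{t-1},A_{t-1})$, the variables $Z_{t-1}$ and $O_t$ are independent, so

$$I(X_t;O_t)=I(\mathcal H_{t-1},A_{t-1};O_t)-\rho_t.$$

Thus $TC_t+\rho_t+\kappa_t$ does not depend on the encoder. The encoder $Z_t=\mathcal H_t$ has $\rho_t=\kappa_t=0$ for all $t$, which proves both claims. □

The same proof gives (2) and (4) for $\hat{\mathcal L}$, with $\hat I$ in place of $I_K$.

### A.3. Upper Bound

*Proof of Theorem 1, part 1.* By adding unreachable states, we may assume there are exactly $n$.

If $\varepsilon\le1/4900$, apply Lemma 2 with $\delta=70\sqrt\varepsilon$. Then $n|\mathcal C|/K\le\varepsilon^{-(n-1)/2}/K=\varepsilon$. Lemma 3 gives an encoder with $D\le19601\,\varepsilon\le19601\,\Phi$.

Otherwise, split the states into $m=\min\{n,1+\lfloor(\log K)/9\rfloor\}$ nonempty groups of size at most $\lceil n/m\rceil$. Apply Lemma 2 with $\delta=1$ to distributions on groups, using the single such distribution if $m=1$. Spread each group's mass uniformly over the group. The resulting set has size at most $70^{m-1}\le\sqrt K$. By the chain rule for KL, it approximates every distribution within $\eta=4+\log\lceil n/m\rceil$.

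By (3), $\lceil n/m\rceil\le19e^\Phi$ and $1+n/\sqrt K\le1+n/\log K\le3e^\Phi$. Lemma 3 gives an encoder with $D\le9+2\Phi\le44102\,\Phi$, because $\Phi>1/4900$.

In both cases, since $\varepsilon\le\Phi$, every $\varepsilon$-optimal encoder has $D\le C\Phi$ with $C=45000$. □

### A.4. Lower Bound

**The environment** Let $\mu$ be a finitely supported law on distributions over a state set $\mathcal S$, with $|\mathcal S|\le n$, whose mean is the uniform distribution. The initial state is uniform. The action `hold` keeps the state, and `reset` redraws it uniformly. Under the uniform $\pi_D$, the state chain is stationary, irreducible and aperiodic.

View 1 emits one of three distinguishable types of reading, each with probability $\frac13$:

1. a blank $\bot$;
2. the current state $s$;
3. a *hint* $b$, drawn with probability $|\mathcal S|\,b(s)\mu(b)$.

The hint probabilities sum to one because $\mu$ has uniform mean. Any other views are constant.

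Let $b_t$ and $\hat b_t$ be the laws of $S_t$ given $\mathcal H_t$ and given $Z_t$, respectively. With probability $\frac16$, independently of $(\mathcal H_t,Z_t,S_t)$, the action $A_t$ is `hold` and $O_{t+1}$ shows the state. Therefore

$$\rho_{t+1}\ge\tfrac16\,\mathbb E\,D_{KL}[b_t\|\hat b_t].\tag{5}$$

For $2\le t<T$, let $E_t^-$ be the event that $O_{t-1}$ is a hint, $A_{t-1}$ is `hold`, and either $t=2$ or $A_{t-2}$ is `reset`. Call this hint $B$. Let $E_t=E_t^-\cap\{O_t=\bot\}$, so that $\Pr(E_t)\ge\frac1{36}$. By Bayes' rule, $B\sim\mu$ given either event, and $b_t=B$ on $E_t$.

**Lemma 4.** Let $d$ be a measurable distortion function such that $\mu\{b:d(b,c)\le r\}\le\beta\le\frac1{144}$ for every $c$. Suppose some $f$ satisfies $\Pr\big(d(B,f(Z_t))\le r\mid E_t\big)\ge\frac12$. Then, for all $\lambda\ge0$,

$$\Delta_t\ge\frac{\lambda}{144}-K\beta(e^\lambda-1-\lambda).$$

*Proof of Lemma 4.* Define

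$$\varphi(x,z)=\Pr\big(E_t^-,\ d(B,f(z))\le r\mid X_t=x\big).$$

For fixed $z$, we have $\mathbb E\varphi(X_t,z)\le\beta$. The event $\{O_t=\bot\}$ is independent of $(\mathcal H_{t-1},X_t)$, and on it $Z_t$ is drawn from $p_t(\cdot\mid X_t,\bot)$. Hence

$$\mathbb E\varphi(X_t,Z_t)\ge\mathbb E\big[\varphi(X_t,Z_t)\mathbf 1\{O_t=\bot\}\big]=\Pr\big(E_t,\ d(B,f(Z_t))\le r\big)\ge\tfrac1{72}.$$

Apply Lemma 1(c). □

*Proof of Theorem 1, part 2.* Put $C_1=12C$ and $m_0=2400(C_1+1)$. Fix an absolute constant $\Phi_0\ge2$ such that

$$\frac{e^x-1}{2m_0}-1\ge e^{x/2}\qquad\text{for all }x\ge\Phi_0.$$

For any $\mu$ and any $\varepsilon$-optimal encoder, part 1 and $w\ge\frac12$ give $\sum_t\Delta_t\le2C\Phi T$. Call $t\in\{2,\dots,T-1\}$ *good* if $\Delta_t\le C_1\Phi$. At most $T/6$ times violate this inequality, and $T-2\ge T/3$. So at least $T/6$ times are good. It suffices to choose $\mu$ so that $\rho_{t+1}$ is at least an absolute constant times $\Phi$ at every good time.

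**Case 1: $\Phi\le\Phi_0$.** By (3), good times have $\Delta_t\le C_2\varepsilon$, where $C_2=C_1e^{\Phi_0}$. Set

$$\Lambda=144(C_2+2),\qquad\theta=\Lambda^{-2}e^{-\Lambda},\qquad r=\theta\sqrt\varepsilon/22.$$

Take $\mathcal S=[n]$. Let $W_1,\dots,W_{n-1}$ be independent and uniform on $[-\frac12,\frac12]$, let $W_0=W_n=0$, and put

$$B^\circ(i)=\frac{1+W_i-W_{i-1}}n.$$

Define $B$ in the same way after rounding each of $W_1,\dots,W_{n-1}$ to the midpoint of its cell among $\lceil1/r\rceil$ equal subintervals. Let $\mu$ be the law of $B$. It has finite support and uniform mean, and $\|B-B^\circ\|_1\le r$.

The vector $(W_i-W_{i-1})_{i<n}$ has density at most $1$, since the linear map defining it has determinant $1$. If $\|B-c\|_1\le r$, this vector lies in a fixed $\ell_1$ ball of radius $2nr$ in $\mathbb R^{n-1}$. So, for every $c\in\mathbb R^n$,

$$\Pr(\|B-c\|_1\le r)\le\frac{(4nr)^{n-1}}{(n-1)!}\le(8er)^{n-1}\le\beta:=(\theta\sqrt\varepsilon)^{n-1}.$$

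Here $\beta\le\theta\le\frac1{144}$. Since $K\varepsilon^{(n+1)/2}=1$, we also have $K\beta\le\theta/\varepsilon$.

Suppose some $f$ met the hypothesis of Lemma 4 at a good time, with $d$ the $\ell_1$ distance. Taking $\lambda=\Lambda\varepsilon$ and using $e^\lambda-1-\lambda\le\lambda^2e^\lambda$ would give

$$\Delta_t\ge(C_2+2)\varepsilon-\theta\Lambda^2e^\Lambda\varepsilon=(C_2+1)\varepsilon,$$

a contradiction. Therefore, at every good time and for every $f$,

$$\Pr\big(\|b_t-f(Z_t)\|_1>r\big)\ge\tfrac1{72}.\tag{6}$$

Take $f(Z_t)=\hat b_t$. By (5) and Pinsker's inequality, $\rho_{t+1}\ge r^2/864$. Since $\varepsilon\ge e^{-\Phi_0}\Phi$, this is the required bound.

**Case 2: $\Phi>\Phi_0$.** Set $m=\lceil m_0\log K\rceil$ and $q=\lfloor n/m\rfloor$. Since $m\le2m_0\log K$, inequality (3) and the choice of $\Phi_0$ give $\log q\ge\Phi/2\ge1$.

Take $\mathcal S=[m]\times[q]$. Draw $Y$ uniformly from $[q]^m$, and let $B$ be the uniform distribution on $\{(i,Y_i):i\in[m]\}$. Its law $\mu$ has uniform mean. For any distribution $c$ on $\mathcal S$, the AM–GM inequality gives

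$$\mathbb E\,e^{-mD_{KL}[B\|c]}=\prod_{i=1}^m\Big(\frac mq\sum_yc(i,y)\Big)\le q^{-m}.$$

By Markov's inequality,

$$\Pr\big(D_{KL}[B\|c]\le\tfrac12\log q\big)\le\beta:=q^{-m/2}\le\tfrac1{144}.$$

Suppose $f(Z_t)=\hat b_t$ met the hypothesis of Lemma 4 at a good time, with $d=D_{KL}$ and threshold $\frac12\log q$. Take $\lambda=\frac m4\log q$. Then $K\beta e^\lambda=Kq^{-m/4}\le1$. Since $m\ge1152(C_1+1)$,

$$\Delta_t\ge\frac{m\Phi}{1152}-1\ge(C_1+1)\Phi-1>C_1\Phi,$$

a contradiction. Hence $D_{KL}[b_t\|\hat b_t]>\frac12\log q$ with probability at least $\frac1{72}$. By (5), $\rho_{t+1}\ge\Phi/1728$. □

### A.5. The $Q^*$-Error

*Proof of Corollary 1.* Since $K\ge2^n$, we have $\varepsilon\le\frac12$ and $\Phi\le2\varepsilon\le1$.

**Upper bound** Let $p(o\mid z,a)$ be the law of $O_{t+1}$ given $(Z_t,A_t)=(z,a)$ under the data distribution. Put $\hat Q_T=Q_T^*=0$ and

$$\hat Q_t(z,a)=\sum_op(o\mid z,a)\Big[R_t(a,o)+\int\max_{a'}\hat Q_{t+1}(z',a')\,p_{t+1}(dz'\mid z,a,o)\Big].$$

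The bracket lies in $[0,1]$. Let $e_t=\max_a|Q_t^*(\mathcal H_t,a)-\hat Q_t(Z_t,a)|$. Comparing with the Bellman equation for $Q^*$ gives

$$e_t\le\max_a\Big\{\mathrm{TV}\big(p(\cdot\mid\mathcal H_t,a),p(\cdot\mid Z_t,a)\big)+\mathbb E[e_{t+1}\mid\mathcal H_t,Z_t,A_t=a]\Big\}.$$

A maximum of nonnegative terms is at most $1/\alpha$ times their average under $\pi_D$. By Pinsker's and Jensen's inequalities,

$$\mathbb Ee_t\le\alpha^{-1}\big(\sqrt{\rho_{t+1}/2}+\mathbb Ee_{t+1}\big).$$

Thus $\mathbb Ee_t\le\alpha^{-T}T\sqrt{\bar\rho/2}\le\alpha^{-T}T\sqrt{C\varepsilon}$.

**Lower bound** Case 1 of Section A.4 applies. Fix a good time $t$. For each state $s$, consider the reward that pays $1$ if $O_{t+1}$ shows the state $s$, and nothing otherwise. Then $Q_t^*(\mathcal H_t,\texttt{hold})=b_t(s)/3$.

Collecting the approximations for these $n$ rewards into one vector gives

$$\inf_f\mathbb E\|b_t-f(Z_t)\|_1\le3n\cdot\mathrm{err}.$$

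By (6), the left side is at least $r/72$. Hence $\mathrm{err}\ge r/(216n)$, where $r=\theta K^{-1/(n+1)}/22$. □

## B. Analysis of the Memory Ceiling

### B.1. The Ceiling

*Proof of Theorem 2.* Since $I(X_t,O_t;Z_t)=I(O_t;Z_t)+M_t$, identity (4) becomes

$$\hat{\mathcal L}_t=TC(O_t)-TC(O_t\mid Z_t)-M_t+(1-w)I(X_t;Z_t)+w\hat I(X_t;Z_t).$$

For $t\ge2$, let $I_t^0=I(O_{t-1},A_{t-1};O_t)$. The raw encoder scores

$$\hat{\mathcal L}_t^0=TC(O_t)+(1-w)I_t^0+w\hat I_t^0.$$

At $t=1$ it scores $TC(O_1)$, the largest possible value, and every encoder has $M_1=0$.

For any encoder and $t\ge2$,

$$
\begin{aligned}
I(X_t;Z_t)&\le M_t+I(X_t;O_t)\\
&\le M_t+I_t^0+I(Z_{t-1};A_{t-1},O_t\mid O_{t-1})\\
&\le M_t+I_t^0+M_{t-1}.
\end{aligned}
$$

The last step holds because $Z_{t-1}$ is independent of $(A_{t-1},O_t)$ given $(X_{t-1},O_{t-1})$. Consequently,

$$\hat{\mathcal L}_t-\hat{\mathcal L}_t^0\le w(\Gamma-\hat I_t^0)-wM_t+(1-w)M_{t-1}.$$

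Summing over $t$ and using the hypothesis gives

$$(2w-1)\sum_tM_t\le w\sum_{t\ge2}(\Gamma-\hat I_t^0)+\sigma T.$$

Divide by $(2w-1)T$, and note that $2w-1=\frac{V-1}{V+1}\ge\frac13$. □

### B.2. Other Minibatch Estimators

We follow the subsampling argument of McAllester & Stratos (2020). Let $F\in[-L,L]$, with $L\ge1$, be a statistic of $K$ independent pairs $(X,Z)$. Suppose its mean is at most $I(X;Z)$ under every joint law.

Draw $N=\lceil LK^2\rceil$ pairs from a given law. Their empirical law has mutual information at most $\log N$. A batch sampled from it repeats an index with probability at most $K^2/(2N)$. Given no repeat, and averaged over the $N$ pairs, it is distributed as a batch from the original law. Hence, under the original law,

$$\mathbb EF\le\log N+2L\cdot\frac{K^2}{2N}\le1+\log\lceil LK^2\rceil.$$

The supremum of $\mathbb EF$ over any family of such statistics that includes zero is therefore a capped bound, with $\Gamma=1+\log\lceil LK^2\rceil$.

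## C. Analysis of Delayed Lookup

*Proof of Theorem 3.* The string $O_1$ is uniform on $\{0,1\}^V$ and independent of $i$, and $y=O_1^i$.

**Information retained** For the raw encoder, $X_t$ and $Z_t$ are independent at every step. The only nonzero term in (2) is then $\rho_4=\log2$. For the given encoder, the sum in (2) is thus at most $\log2+1$. Since $w\ge\frac12$ and $O_2$ is constant,

$$I(O_1;Z_2)\le I(X_2;Z_2)\le\Gamma+2\log2+2\tag{7}$$

under the data distribution.

**Return of a latent policy** Fix a latent policy $\pi$. When it is run, $i$ is independent of $(O_1,Z_2)$, and $A_3$ is generated from $(Z_2,i)$ with fresh randomness. Let $g_j(z)$ be the probability that $A_3=1$ when $Z_2=z$ and $i=j$. The expected return is $\frac12+\mathbb E_\pi G$, where

$$G=\frac1V\sum_{j=1}^V(2O_1^j-1)\big(g_j(Z_2)-\tfrac12\big).$$

If $O_1$ and $Z_2$ were independent, Hoeffding's lemma would give $\mathbb Ee^{uG}\le e^{u^2/(8V)}$ for all real $u$. Averaging over $u\sim\mathcal N(0,2V)$ would give $\mathbb Ee^{VG^2}\le\sqrt2$. By DV and (7), under the data distribution,

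$$V\,\mathbb E_{\pi_D}G^2\le I(O_1;Z_2)+\tfrac12\log2\le\Gamma+4.$$

The laws of $(O_1,Z_1,A_1,Z_2)$ under $\pi$ and $\pi_D$ differ only in the choice of $A_1$. The first therefore has density at most $2$ with respect to the second. So

$$\mathbb E_\pi G\le\sqrt{2\,\mathbb E_{\pi_D}G^2}\le\sqrt{2(\Gamma+4)/V}.$$

**The converse** The encoder $Z_1=Z_2=O_1$, $Z_3=(i,y)$, $Z_4=y$ has $\rho_t=\kappa_t=0$ and $\Delta_1=0$. Each latent state takes at most $2^V$ values, so Lemma 1(b) gives $\sum_t\Delta_t\le3\cdot2^V/K$. By (2), every $\sigma$-optimal encoder has

$$H(y\mid Z_3)=\rho_4\le3\cdot2^V/K+4\sigma.$$

Act uniformly at steps 1 and 2, and then choose the most likely $y$ given $Z_3$. For any distribution $p$, we have $1-\max p\le-\log\max p\le H(p)$. The error probability is therefore at most $H(y\mid Z_3)$. □

## D. Limits

Our results describe the population objective with unrestricted, time-dependent networks. They do not describe the optimum within F2C's Gaussian encoder family or the outcome of gradient training. Theorems 2 and 3 apply to a restricted encoder whenever it meets their comparison with the raw encoder.

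The constants in Theorem 1 are absolute but far from optimized. Its hard instances have one informative view, whose finite alphabet depends on $n$ and $K$, so the rate is a worst case for each $K$. Corollary 1 concerns the error in $Q^*$ for observable rewards and is sharp in $K$ only. We do not claim a sharp rate for the loss in return.
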